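\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\tO}{\tilde O}

\begin{document}
\title{Learning graph states with product measurements:
chromatic number and computational hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many copies are needed to learn an $n$-qubit graph state with adaptive product measurements when its graph is $\chi$-colorable and has maximum degree at most $d$.
For $2\le\chi\le\min\{d,n^{1/4}\}$, the answer is $d\chi$ up to factors polylogarithmic in $n$.
Our algorithm is not told the coloring, uses only $X$ and $Z$ measurements, and works for all $d$ and $\chi$.
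The converse holds for all separable measurements.
We then show that attaining this number of copies is computationally hard.
Fix a small $\epsilon>0$, and let the graph be a $d^\epsilon$-colorable subgraph of a known graph of maximum degree $d$.
Then $\tO(d^{1+\epsilon})$ copies suffice, but unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no polynomial-time algorithm with product measurements succeeds for all $n$ and $d$ with $\tO(d^{2-\epsilon})$ copies.
The exponent 2 is tight.
\end{abstract}

\section{Introduction}

The number $N$ of copies needed to learn a quantum state depends on which measurements are available.
Graph states show this clearly.
If the graph has $n$ vertices and maximum degree $d$, Bell measurements on pairs of copies identify it with $N=O(d\log n)$ \cite{MS}.
That algorithm runs in polynomial time when the learner is given a \emph{host}, meaning a graph of maximum degree at most $d$ that contains the unknown one.
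A host describes, for instance, the couplings of a device, some of which may have failed.
Adaptive circuits that entangle the qubits of one copy learn every stabilizer state with $N=O(n)$ \cite{Bittel}, whereas nonadaptive measurements on single copies need $\Omega(n^2)$ \cite{ABDY}.

Product measurements, which act on one qubit at a time, need no entangling gates.
Ouyang and Tomamichel \cite{OT} used them to learn $d$-regular graph states with $N=O(d^2\log n)$ when $n\gg d$.
They asked whether the second factor of $d$ is needed, and whether adaptivity helps.
For $d^3\log n\le n$, De Francesco \cite{DF} showed that nonadaptive Pauli measurements do need this factor.
He also removed it, up to a logarithm, for connected bipartite graphs of small diameter, by an adaptive breadth-first search.
A three-round algorithm for typical graphs from his bipartite ensemble is reported in \cite{Senge}.
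Breadth-first search works there because its layers are independent sets, which already fails for 3-colorable graphs.

In this paper, we show that the price of product measurements is the chromatic number, and that paying no more than this price is as hard as approximate graph coloring.
Throughout, $\tO$ and $\tilde\Omega$ hide powers of $\log n$.

First, we give an adaptive algorithm that learns every $\chi$-colorable graph of maximum degree at most $d$ from
\begin{align}
N=\tO(d\chi) \label{eq:intro-upper}
\end{align}
copies (Theorem \ref{thm:upper}).
It needs neither a coloring nor a host.
In particular, $\tO(n)$ copies suffice for all 3-colorable graphs, however dense.
Colorings have been used to verify \emph{known} graph states \cite{ZH}.
The difficulty here is to color a graph before seeing most of its edges.

Second, when $2\le\chi\le\min\{d,n^{1/4}\}$, every algorithm that uses product measurements to learn these graphs needs
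\begin{align}
N=\tilde\Omega(d\chi) \label{eq:intro-lower}
\end{align}
copies (Theorem \ref{thm:converse}).
This allows arbitrary bases, and adaptivity both within and between copies.

Third, suppose that $\mathsf{NP}\not\subseteq\mathsf{BQP}$, and consider $d^\epsilon$-colorable graphs with a host.
By \eqref{eq:intro-upper}, product measurements come within a factor $\tO(d^\epsilon)$ of Bell measurements.
Yet no polynomial-time algorithm with product measurements achieves
\begin{align}
N=\tO(d^{2-\epsilon})
\end{align}
for all $n$ and $d$ (Theorem \ref{thm:hard}).
On this class the quadratic scaling of \cite{OT} is therefore essentially optimal for efficient algorithms, and nearly all of the advantage of Bell measurements is computational.
Processing the outcomes only takes Gaussian elimination, so the hard part is to decide what to measure.
A smaller polynomial gap holds without a host.
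For 3-colorable graphs with a host, we relate the exponent of $d$ in both directions to that of approximate coloring (Remark \ref{rem:examples} and Theorem \ref{thm:three}).
Tradeoffs between time and samples based on NP-hardness are known in classical learning \cite{BKST}.

Several tools come from earlier work.
The algorithm combines graph containers \cite{KW}, as used in property testing \cite{BS}, with sample compression \cite{LW}.
The converse starts from the fact that small overlaps with product states limit local discrimination \cite{HMMOV}, a route suggested for this problem in \cite{DF}.
Such overlaps were bounded for uniformly random graph states in \cite{GHH}.
Our main technical result (Proposition \ref{prop:overlap}) bounds them, for random subgraphs of a large blow-up of an \emph{arbitrary} graph, in terms of its independence number.
This generality is what permits a reduction from coloring.

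\section{Preliminaries}

Let $V=\{1,\dots,n\}$ and $L=\lceil\log_2n\rceil$, with $n$ sufficiently large.
Other logarithms are natural, and $\Ent$ denotes Shannon entropy.
For a graph $g$ on $V$, we write $N_g(v)$ for the set of neighbors of $v$, and $g[S]$ for the subgraph induced on $S$.
The graph state is
\begin{align}
\ket g=2^{-n/2}\sum_{x\in\{0,1\}^n}(-1)^{\sum_{\{u,v\}\in E(g)}x_ux_v}\ket x .
\end{align}
Its stabilizer is generated by the operators $X_v\prod_{u\in N_g(v)}Z_u$.
The learner knows a bound $d$ on the maximum degree, where $1\le d<n$.
When $d=n-1$, the complete graph is a host for every $g$.

An algorithm \emph{with product measurements} accesses its $N$ copies only by naming a qubit and a measurement on it, and receiving the outcome.
Each choice may depend on all earlier outcomes.
The overall measurement is then \emph{separable}: it can be refined to have elements $w_o\ket{\phi_o}\langle\phi_o|$, where $w_o\ge0$ and $\ket{\phi_o}$ is a product state of all $nN$ qubits.
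An algorithm \emph{learns} a class of graphs if it outputs $g$ with probability at least $2/3$ for each $g$ in the class.

\section{Learning without noise}

\subsection{Algorithm}

The algorithm uses a classical subroutine $\mathcal A$ and a number $\kappa\in[1,n]$.
We assume that, given any induced subgraph $g[S]$, the subroutine returns an independent set of size at least $|S|/\kappa$.
If $g$ is $\chi$-colorable, exhaustive search does this with $\kappa=\chi$.
Set
\begin{align}
\delta=\frac1{20L},\qquad \ell_1=\frac{12L^2}{\delta^2},\qquad \ell_2=\frac{2L\ell_1}{\delta}.
\end{align}

All measurements are made by the first function, which uses the parity test of \cite{OT}.
A vertex is \emph{known} once its neighbor set has been recorded.

\medskip
\noindent\textbf{Function} Probe$(W)$\\
\textbf{Input:} A set $W\subseteq V$.
\begin{enumerate}
\item On each of $(d+4)L$ copies, measure $X$ on the qubits in $W$ and $Z$ on the others.
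\item For each $v\in W$, look for a set $\beta\subseteq V\setminus W$ with $|\beta|\le d$ such that the outcome bits on $\{v\}\cup\beta$ have even parity on every copy. If there is one, record it as $N_g(v)$.
\end{enumerate}
\medskip

The second function uses the known vertices of a set $U$ to cut $U$ into sparse cells.
Put $f=\lfloor\delta|U|/\kappa\rfloor$.
A vertex of a set $C\subseteq U$ is \emph{heavy in $C$} if it has more than
\begin{align}
D(C)=\ell_2|C|/f
\end{align}
neighbors in $C$, and \emph{light in $C$} otherwise.

\medskip
\noindent\textbf{Function} Split$(U,K)$\\
\textbf{Input:} A set $U$ with $|U|>\kappa\ell_1/\delta$, and a set $K\subseteq U$ of known vertices.\\
\textbf{Output:} Disjoint cells $C_1,C_2,\ldots\subseteq U$.
\begin{enumerate}
\item Set $Y=U$.
\item If $|K\cap Y|<\delta|U|$, stop. Otherwise run $\mathcal A$ on $g[K\cap Y]$ to get an independent set $F$ of size $f$. Set $C=Y$.
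\item While one of the rules below applies, use the first that does to choose a \emph{pivot} $u$, and delete $N_g(u)$ from $C$.
\begin{enumerate}
\item If a vertex of $F\cap C$ has more than $\ell_1|K\cap C|/f$ neighbors in $K\cap C$, choose it.
\item If more than $\delta|K\cap C|$ vertices of $K\cap C$ are heavy in $C$, choose one of them with the fewest neighbors in $F\cap C$.
\end{enumerate}
\item Output $C$ as a cell, delete it from $Y$, and go to step 2.
\end{enumerate}
\medskip

Split consults only the neighbor sets of vertices in $K$.
Its cells nevertheless contain vertices outside $K$, and the third function learns most of these.

\medskip
\noindent\textbf{Function} LearnMost$(U)$\\
\textbf{Input:} A set $U\subseteq V$.
\begin{enumerate}
\item If $|U|\le\kappa\ell_1/\delta$, call Probe$(\{v\})$ for each $v\in U$, and stop.
\item Draw a uniformly random $R\subset U$ of size $\lceil|U|/2\rceil$, and call LearnMost$(R)$.
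\item Call Split$(U,K)$, where $K$ is the set of known vertices in $R$.
\item For each cell $C$, call Probe$(W)$ on $\lceil8(D(C)+1)L\rceil$ random sets $W\subseteq C$. Each set contains each vertex of $C$ independently with probability $1/(D(C)+1)$.
\end{enumerate}
\medskip

The full algorithm, LearnAll, makes $L$ passes.
Each pass calls LearnMost on the set of vertices that are not yet known.

\subsection{Analysis}

\begin{lemma}\label{lem:probe}
With probability at least $1-n^{-3}$, Probe$(W)$ records the correct neighbor set of every isolated vertex of $g[W]$, and records nothing else.
\end{lemma}
\begin{proof}
The tested parity is the outcome of measuring $X_v\prod_{u\in\beta}Z_u$.
It is even if $\beta=N_g(v)$, and this choice of $\beta$ is available exactly when $v$ is isolated in $g[W]$.
For any other $\beta$, neither the operator nor its negative is in the stabilizer, so the parity is uniform.
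There are at most $n^{d+1}$ pairs $(v,\beta)$, and each wrong pair passes with probability $2^{-(d+4)L}$.
\end{proof}

In the next two lemmas we assume that all records are correct.
Note that $f\ge\ell_1$ in every call to Split.
Let $B$ be the set of vertices that lie in a cell and are light in it.

\begin{lemma}\label{lem:split}
Split$(U,K)$ outputs at most $2|U|/f$ cells, and uses at most $2fL/\ell_1$ pivots for each.
Moreover, $|K\setminus B|\le2\delta|U|$.
\end{lemma}
\begin{proof}
Rule (a) multiplies $|K\cap C|$ by less than $1-\ell_1/f$, and leaves the pivot in $K\cap C$.
So it is used at most $fL/\ell_1$ times for one cell.
Rule (b) multiplies $|C|$ by less than $1-\ell_2/f$, and is likewise used at most $fL/\ell_2$ times.

Rule (a) deletes no vertex of $F$, because $F$ is independent.
When rule (b) is used, rule (a) does not apply, so there are at most $\ell_1|K\cap C|$ adjacent pairs in $(F\cap C)\times(K\cap C)$.
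The pivot then has at most $\ell_1/\delta$ neighbors in $F\cap C$.
In total, at most $fL\ell_1/(\delta\ell_2)=f/2$ vertices of $F$ are deleted.
Hence every cell has at least $f/2$ vertices.

Finally, fewer than $\delta|U|$ vertices of $K$ lie in no cell, and at most $\delta|K|$ of them are heavy in their cells.
\end{proof}

Since few pivots are used, what holds on the random half $R$ also holds on $U$.

\begin{lemma}\label{lem:general}
In step 3 of LearnMost$(U)$, with probability at least $1-e^{-6L^2}$,
\begin{align}
\frac{|B|}{|U|}\ge\frac{|K|}{|R|}-5\delta .
\end{align}
\end{lemma}
\begin{proof}
Fix $g$ and $U$.
The list of pivots, with a separator after each cell, determines the cells and therefore $B$.
By Lemma \ref{lem:split}, its length is at most
\begin{align}
\frac{2|U|}f\Big(\frac{2fL}{\ell_1}+1\Big)\le\frac{6L|U|}{\ell_1}=\frac{\delta^2|U|}{2L}.
\end{align}
As $n+2\le e^L$, the set $B$ belongs to a family of at most $e^{\delta^2|U|/2}$ sets, and this family does not depend on $R$.
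By Hoeffding's inequality for sampling without replacement, a fixed set $B$ violates
\begin{align}
|B\cap R|/|R|\le|B|/|U|+\delta \label{eq:sample}
\end{align}
with probability at most $e^{-\delta^2|U|}$.
So \eqref{eq:sample} holds for the whole family, except with probability at most $e^{-\delta^2|U|/2}\le e^{-6L^2}$.
Lemma \ref{lem:split} gives $|B\cap R|\ge|K|-4\delta|R|$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $g$ have maximum degree at most $d$, and let $\mathcal A$ and $\kappa$ be as above.
With probability $1-O(1/n)$, LearnAll finds $g$ using
\begin{align}
N=O(d\kappa L^{11})
\end{align}
copies in $O(L^2)$ rounds of measurements.
In particular, $O(d\chi L^{11})$ copies suffice if $g$ is $\chi$-colorable.
If a host is given and $\mathcal A$ runs in polynomial time, then so does LearnAll.
\end{theorem}

\begin{remark}\label{rem:examples}
The greedy algorithm has $\kappa=d+1$, so with a host, $\tO(d^2)$ copies always suffice in polynomial time.
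For 3-colorable graphs, the randomized polynomial-time algorithms of \cite{KMS} give $\kappa=\tO(\min\{d^{1/3},n^{1/4}\})$, with an error that repetition makes negligible.
These states can thus be learned in polynomial time from $\tO(d^{4/3})$ copies with a host, and from $\tO(n^{5/4})$ copies without one.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Suppose first that Probe never errs.
A vertex that is light in a cell $C$ is an isolated vertex of $g[W]$ with probability at least $1/(e(D(C)+1))$.
Step 4 therefore misses it with probability at most $e^{-8L/e}\le n^{-4}$.
The recursion halves $U$ at most $L$ times in each pass.
So with probability $1-O(1/n)$, every call that reaches step 3 satisfies Lemma \ref{lem:general} and learns all of $B$.
By induction on the recursion, each pass learns a fraction at least $1-5\delta L=3/4$ of the remaining vertices.
After $L$ passes none remain.

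The cells are disjoint, so
\begin{align}
\sum_C(D(C)+1)\le(\ell_2+2)\frac{|U|}f=O(\kappa L^7).
\end{align}
Each level of the recursion thus makes $O(\kappa L^8)$ calls to Probe, all in one round.
The total is $O(\kappa L^{10})$ calls.
By Lemma \ref{lem:probe}, the probability that any of them errs is $O(1/n)$.

With a host, Probe need only consider sets $\beta$ of neighbors of $v$ in the host.
The constraint $|\beta|\le d$ is then automatic, and the search is a linear system over $\mathbb F_2$.
All other steps take polynomial time.
\end{proof}

\section{Learning with noise}

Suppose that each qubit of each copy independently suffers an $X$, $Y$ or $Z$ error, each with probability $p/3$.
Only the function Probe has to change.

\begin{theorem}\label{thm:noise}
Let $0\le p<3/4$ be known, and put $\eta=(1-4p/3)^{d+1}$.
Product measurements on $O(d\chi L^{11}/\eta^2)$ noisy copies learn the $\chi$-colorable graphs of maximum degree at most $d$.
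\end{theorem}
\begin{proof}
Each outcome bit is flipped independently with probability $2p/3$.
View the parity tested by Probe as a sign.
Its mean is at least $\eta$ if $\beta=N_g(v)$, and is zero otherwise.
Take $\lceil8(d+4)L/\eta^2\rceil$ copies, search over all $\beta$, and accept when the empirical mean exceeds $\eta/2$.
By Hoeffding's inequality, each test errs with probability at most $e^{-(d+4)L}$.
So Lemma \ref{lem:probe} still holds, and the count of calls to Probe is unchanged.
\end{proof}

\section{Converse bound}

\begin{theorem}\label{thm:converse}
Let $2\le\chi\le\min\{d,n^{1/4}\}$.
Any separable measurement that learns the $\chi$-colorable graphs of maximum degree at most $d$ uses
\begin{align}
N=\Omega(d\chi/L^7)
\end{align}
copies, even if a host is given.
\end{theorem}

\subsection{Random instances}

Let $H$ be any graph with $h$ vertices and independence number $\alpha$.
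Let $m\ge h^3$ and $n=hm$.
The \emph{blow-up} of $H$ replaces each vertex by a block of $m$ vertices, and each edge by a complete bipartite graph between two blocks.
Let $A$ be its adjacency matrix.

An \emph{instance over $H$} is a random pair $(\Gamma,g)$.
The graph $\Gamma$ contains the edges of the blow-up independently, with any prescribed probabilities in $[2/m,1]$.
The graph $g$ keeps each edge of $\Gamma$ independently with probability $1/2$.
Thus the edges of $g$ are independent, with probabilities $p_{uv}\in[1/m,1/2]$ when $A_{uv}=1$.

For $S\subseteq V$, put $\ket{\psi_S}=2^{|S|/2}\ket{g[S]}$ and
\begin{align}
P(S)=\max_\phi|\langle\phi|\psi_S\rangle|^2,
\end{align}
where $\phi$ ranges over product states of the qubits in $S$.
Then $1\le P(S)\le2^{|S|}$.

\begin{proposition}\label{prop:overlap}
There is an absolute constant $c_0$ such that every instance over $H$ satisfies $P(V)\le\exp(c_0m\alpha L^7)$ with probability $1-O(1/n)$.
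\end{proposition}

We first show how this gives the converse.

\begin{lemma}\label{lem:identify}
Suppose that $\Gamma$ has at least $b$ edges with probability $1-o(1)$.
A separable measurement on $N$ copies of $\ket g$, which may depend on $\Gamma$, outputs $g$ with probability at most
\begin{align}
o(1)+2^{-b}\exp(c_0Nm\alpha L^7).
\end{align}
\end{lemma}
\begin{proof}
We argue as in \cite{HMMOV}.
Fix $\Gamma$ with at least $b$ edges, so that each graph has conditional probability at most $2^{-b}$.
Write $P_0$ for the bound in Proposition \ref{prop:overlap}.
If $P(V)\le P_0$, the outcome $o$ has probability at most $w_o(2^{-n}P_0)^N$.
Each outcome names one graph, and taking traces gives $\sum_ow_o=2^{nN}$.
So the probability that the output is correct and $P(V)\le P_0$ is at most $2^{-b}P_0^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We may assume $d\ge L^2$, since otherwise $d\chi/L^7<1$.
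Let $H$ be the complete graph on $h=\min\{\chi,\lfloor d/8\rfloor\}$ vertices, so that $\alpha=1$ and $h=\Omega(\chi)$.
Take $m=\lfloor n/h\rfloor\ge h^3$.
The remaining $n-hm<h$ vertices are left isolated.
They multiply $P(V)$ by at most $2^h$, which only changes $c_0$.

Put each edge of the blow-up in $\Gamma$ with probability $d/(2n)\ge2/m$.
By Chernoff bounds, with probability $1-o(1)$ the graph $\Gamma$ has maximum degree at most $d$ and at least $nd/64$ edges.
It is then a host for the $\chi$-colorable graph $g$.
Lemma \ref{lem:identify} forces $NmL^7=\Omega(nd)$.
\end{proof}

\subsection{Two inequalities}

We will bound a high moment of the overlap.
This leads to counting assignments of bit strings to vertices in which adjacent strings are mostly orthogonal.
Write $y\cdot y'\in\{0,1\}$ for the inner product modulo 2.

Let $\mu$ be a distribution on bit strings.
Draw $y$ from $\mu$, and then draw $\tilde y$ from $\mu$ conditioned on $\tilde y_{<r}=y_{<r}$.
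Put $a_r(\mu)=\Pr[\tilde y_r\ne y_r]$.
Define $b_r(\mu)$ in the same way, but conditioning on $\tilde y_{>r}=y_{>r}$.
These numbers measure how hard bit $r$ is to predict from the left and from the right.

\begin{lemma}\label{lem:four}
If $y\sim\mu$ and $y'\sim\mu'$ are independent strings of equal length, then
\begin{align}
\sum_ra_r(\mu)b_r(\mu')\le4\,\E\Big[(y\cdot y')\log\frac1{\mu(y)}\Big].
\end{align}
\end{lemma}
\begin{proof}
Fix $r$.
Resample $y$ given $y_{<r}$ to get $\tilde y$, and independently resample $y'$ given $y'_{>r}$ to get $\tilde y'$.
The event $J$ that both pairs differ at $r$ has probability $a_r(\mu)b_r(\mu')$.
On $J$, the supports of $y+\tilde y$ and $y'+\tilde y'$ meet exactly at $r$.
Their inner product is 1, so one of the four terms in its expansion is 1.
Swapping the members of either pair preserves both $J$ and the joint distribution.
Hence
\begin{align}
\Pr[J]&\le4\Pr[J\text{ and }y\cdot y'=1]\notag\\
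&\le4\,\E\big[(y\cdot y')(1-\mu(y_r|y_{<r}))\big].
\end{align}
Now use $1-q\le\log(1/q)$ and sum over $r$.
\end{proof}

The second inequality is where the independence number enters.
The Motzkin--Straus theorem \cite{Motzkin} says that $q^T(I+A_H)q\ge1/\alpha$ for every probability vector $q$, where $A_H$ is the adjacency matrix of $H$.
Applying it to the block sums of a nonnegative vector $x\in\mathbb R^V$ gives
\begin{align}
x^TAx\ge\|x\|_1^2/\alpha-m\|x\|_\infty\|x\|_1. \label{eq:ms}
\end{align}

\begin{lemma}\label{lem:core}
Let $S_0\subseteq V$ be nonempty, let $0<\theta\le1$, and put $\lambda=30\alpha/(\theta|S_0|)$.
There is a set $S'\subseteq S_0$ with $|S'|\ge|S_0|/2$ such that all vectors $0\le x\le z\le1$ supported on $S'$ satisfy
\begin{align}
\|x\|_1-\theta\,|\{v\in S':z_v<\theta\}|\le\lambda x^TAz+2m\alpha. \label{eq:core}
\end{align}
\end{lemma}
\begin{proof}
Start with $S'=S_0$.
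At step $i$, if \eqref{eq:core} fails, take a violating pair $x^i,z^i$ and put $w^i=x^1+\dots+x^i$, with $w^0=0$.
Delete from $S'$ every vertex $v$ for which
\[
\text{(i) }z^i_v<\theta,\quad\text{(ii) }w^i_v>1,\quad\text{or (iii) }(Aw^i)_v>1/\lambda.
\]
Rule (ii) keeps all entries of $w^i$ at most 2.
Also $\|x^i\|_1>2m\alpha$, so the process stops.
We may assume that it takes at least one step.
Let $w$ be the last $w^i$.

Each violation gives
\begin{align}
(x^i)^TAx^i\le(x^i)^TAz^i<\|x^i\|_1/\lambda. \label{eq:violate}
\end{align}
Rule (iii) gives $(x^i)^TAw^{i-1}\le\|x^i\|_1/\lambda$.
Summing over $i$, we get $w^TAw\le3\|w\|_1/\lambda$.
By \eqref{eq:ms}, $\|w\|_1\le3\alpha/\lambda+2m\alpha$.
Applying \eqref{eq:ms} and \eqref{eq:violate} to $x^1$ shows that $\alpha/\lambda>\|x^1\|_1-m\alpha>m\alpha$.
Therefore $\|w\|_1\le5\alpha/\lambda$.

It remains to count the deleted vertices.
Because \eqref{eq:core} fails, rule (i) deletes at most $\|x^i\|_1/\theta$ vertices at step $i$.
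Rule (ii) deletes at most $\|w\|_1$ vertices in total.
Any other vertex $v$ deleted at step $i$ has $z^j_v\ge\theta$ for all $j\le i$, and so $\sum_jz^j_v(Ax^j)_v>\theta/\lambda$.
By \eqref{eq:violate}, these sums add up over $v$ to at most $\|w\|_1/\lambda$.
So there are at most $\|w\|_1/\theta$ such vertices.
Altogether we delete at most $3\|w\|_1/\theta\le|S_0|/2$ vertices.
\end{proof}

\subsection{Overlap with product states}

Put $s_*=2^{14}m\alpha L^4$.
Fix a set $S\subseteq V$ of size $s\ge s_*$, and let $t=\lfloor s/s_*\rfloor$.
Note that $1\le t\le h$.
For $\mathbf j\in\{0,\dots,t\}^S$, let $\mathcal Y_v$ be the set of strings of length $2t$ in which each half has Hamming weight $j_v$.

\begin{lemma}\label{lem:moment}
For each $\mathbf j$ there is a set $S'\subseteq S$, not depending on $g$, such that $|S'|\ge s/(2L)$ and
\begin{align}
M:=\prod_{v\in S'}\binom t{j_v}^{-1}\sum_ye^{-\mathcal E(y)/m}\le e^{O(sL)}.
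\end{align}
Here $y=(y_v)$ ranges over $\prod_{v\in S'}\mathcal Y_v$, and $\mathcal E(y)=\sum_{u,v\in S'}A_{uv}(y_u\cdot y_v)$ is a sum of integers over ordered pairs.
\end{lemma}
\begin{proof}
\emph{Step 1: choosing $S'$.}
Put $k_v=\min\{j_v,t-j_v\}$.
Sort the vertices by whether $k_v$ lies in $\{0\},[1,2),[2,4),\ldots$.
One of these classes, $S_0$, has at least $s/L$ vertices.
If $k_v=0$ on $S_0$, then $S'=S_0$ gives $M\le1$.
Otherwise $k\le k_v<2k$ on $S_0$ for some $k\ge1$.
Take $S'$ from Lemma \ref{lem:core} with $\theta=k/(6Lt)$.
Then
\begin{align}
\lambda\le\frac{180\alpha L^2t}{ks}\le\frac1{90mkL^2}. \label{eq:lambda}
\end{align}
From now on, $u$ and $v$ range over $S'$.

\emph{Step 2: passing to independent strings.}
We use correlation rounding \cite{RT,JKR}.
Draw $y$ with probability proportional to $e^{-\mathcal E(y)/m}$, so that
\begin{align}
\log M=\Ent(y)-\sum_v\log\binom t{j_v}-\frac{\E\,\mathcal E(y)}m.
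\end{align}
Let $\ell=\lceil s/t\rceil$, and let $w_1,\dots,w_\ell$ be independent uniform elements of $S'$.
For each $v$, the chain rule for mutual information gives
\[
\sum_{i=1}^\ell I(y_v;y_{w_i}|y_{w_1},\dots,y_{w_{i-1}})\le\Ent(y_v)\le2t.
\]
By averaging, some set $W$ of fewer than $\ell$ vertices has $\sum_{u,v}I(y_u;y_v|y_W)\le2ts^2/\ell$.

Condition on $y_W$, and replace the distribution of $y$ by the product of its marginals.
By the Pinsker and Cauchy--Schwarz inequalities, this changes $\E\,\mathcal E(y)/m$ on average by at most
\[
\frac{s^2}m\sqrt{\frac t\ell}\le s\,\frac{t\sqrt s}m\le s.
\]
The last step uses $t\le h$, $s\le hm$ and $m\ge h^3$.
Also $\Ent(y)\le2s+\sum_v\Ent(y_v|y_W)$, since $\Ent(y_W)\le2t(\ell-1)$.
Fixing the best value of $y_W$, we obtain distributions $\mu_v$ on $\mathcal Y_v$ with
\begin{align}
\log M\le3s+\sum_v\Big[\Ent(\mu_v)-\log\binom t{j_v}\Big]-\frac{\bar{\mathcal E}}m, \label{eq:meanfield}
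\end{align}
where $\bar{\mathcal E}$ is the mean of $\mathcal E$ for independent $y_v\sim\mu_v$.

\emph{Step 3: splitting the entropy over positions.}
Let $\pi_v$ be the Bernoulli distribution with mean $j_v/t$.
For a single string $y\sim\mu_v$ and $1\le r\le2t$, put
\[
G_{v,r}=\Ent(y_r|y_{<r})+\Ent(y_r|y_{>r})-\E\log\frac1{\pi_v(y_r)}.
\]
A binomial distribution with $t$ trials and integer mean $j$ has its mode at $j$.
Hence
\begin{align}
\binom tjq^j(1-q)^{t-j}\ge\frac1{t+1}\quad\text{for }q=j/t. \label{eq:mode}
\end{align}
Applying the chain rule in both directions, and \eqref{eq:mode} to both halves of $y$, gives
\begin{align}
\Ent(\mu_v)-\log\binom t{j_v}\le\frac12\sum_rG_{v,r}+\log(t+1). \label{eq:chain}
\end{align}

Write $a_{v,r}=a_r(\mu_v)$ and $b_{v,r}=b_r(\mu_v)$.
Let $x_{v,r}$ be the smaller of these two numbers, and $z_{v,r}$ the larger.
A bit whose less likely value has probability $q$ has entropy at most
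\[
q\log(e/q)\le q\log(en^2)+n^{-2}\le3L\cdot2q(1-q)+n^{-2}.
\]
So the two conditional entropies in $G_{v,r}$ are at most $3La_{v,r}+n^{-2}$ and $3Lb_{v,r}+n^{-2}$.
The term subtracted from them is at least $\Ent(y_r)$, and hence at least either of them.
It is also at least $-\log(1-k_v/t)\ge k/t=6L\theta$.
We use the first bound when $z_{v,r}\ge\theta$ and the second otherwise, and find that
\begin{align}
G_{v,r}\le3L\big(x_{v,r}-\theta\,\mathbf 1[z_{v,r}<\theta]\big)+2n^{-2}.
\end{align}
Now apply \eqref{eq:core} for each $r$.
Since $x_{u,r}z_{v,r}\le a_{u,r}b_{v,r}+b_{u,r}a_{v,r}$ and $6Ltm\alpha\le s$, we get
\begin{align}
\frac12\sum_{v,r}G_{v,r}\le3L\lambda\sum_{u,v}A_{uv}\sum_ra_{u,r}b_{v,r}+s+2. \label{eq:gain}
\end{align}

\emph{Step 4: comparing with $\bar{\mathcal E}$.}
We have $\log(1/q)\le6kL+e^{-6kL}/q$ for $q>0$.
Also, for $y\sim\mu_u$,
\[
\E[1/\mu_u(y)]\le|\mathcal Y_u|\le t^{4k}\le e^{4kL}.
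\]
Lemma \ref{lem:four} therefore gives
\begin{align}
\sum_ra_{u,r}b_{v,r}\le24kL\,\E[y_u\cdot y_v]+4n^{-2}
\end{align}
for $u\ne v$.
By \eqref{eq:lambda}, $72kL^2\lambda\le1/m$.
So the right side of \eqref{eq:gain} is at most $\bar{\mathcal E}/m+O(s)$.
Substituting this and \eqref{eq:chain} into \eqref{eq:meanfield} yields $\log M\le s\log(t+1)+O(s)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:overlap}]
Keep $S$, $s$ and $t$ as above.
Let $\ket{D_j}$ be the normalized uniform superposition of the $t$-bit strings of weight $j$.
Put $\ket{D_{\mathbf j}}=\bigotimes_{v\in S}\ket{D_{j_v}}$, where the factor for $v$ lives on the $t$ copies of qubit $v$.
Let $\xi_{\mathbf j}=\langle D_{\mathbf j}|\psi_S^{\otimes t}\rangle$.
For a product state $\phi$, the unit vector $\phi^{\otimes t}$ lies in the span of the orthonormal vectors $\ket{D_{\mathbf j}}$.
Hence
\begin{align}
P(S)^t\le\sum_{\mathbf j}|\xi_{\mathbf j}|^2. \label{eq:dicke}
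\end{align}

Conversely, let $q=j/t$, and average
\[
\omega^{-j}\big(\sqrt{1-q}\ket0+\omega\sqrt q\ket1\big)^{\otimes t}
\]
over the $(t+1)$th roots of unity $\omega$.
The result is $\ket{D_j}$ times the square root of the left side of \eqref{eq:mode}.
So $\ket{D_j}$ is a linear combination of $t$th tensor powers of qubit states, with coefficients whose absolute values sum to at most $\sqrt{t+1}$.

Fix $\mathbf j$, and take $S'$ from Lemma \ref{lem:moment}.
Expanding the qubits of $S'$ in the computational basis gives
\[
\xi_{\mathbf j}=\prod_{v\in S'}\binom t{j_v}^{-1/2}\sum_y\Phi(y)\prod_{\{u,v\}\in E(g[S'])}(-1)^{y_u\cdot y_v}.
\]
Here each $y_v$ has length $t$ and weight $j_v$, and $\Phi(y)$ does not depend on the edges inside $S'$.
Explicitly, $\Phi(y)$ is the overlap of $\bigotimes_{v\in S\setminus S'}\ket{D_{j_v}}$ with $t$ copies of $\psi_{S\setminus S'}$, each acted on by some $Z$ operators.
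These operators map product states to product states.
The decomposition of $\ket{D_j}$ thus gives
\begin{align}
|\Phi(y)|^2\le(t+1)^sP(S\setminus S')^t.
\end{align}

Expand $|\xi_{\mathbf j}|^2$, and join the two strings at each vertex into one element $y_v$ of $\mathcal Y_v$.
Average over the edges inside $S'$, with all other edges fixed.
An edge $\{u,v\}$ of the blow-up contributes the factor 1 if $y_u\cdot y_v=0$, and the factor $1-2p_{uv}\in[0,e^{-2/m}]$ otherwise.
Therefore
\begin{align}
\E\big[|\xi_{\mathbf j}|^2/P(S\setminus S')^t\big]\le(t+1)^sM\le e^{O(sL)}. \label{eq:ratio}
\end{align}

Let $P^*(S)$ be the maximum of $P$ over the subsets of $S$ of size at most $(1-1/(2L))s$.
There are $(t+1)^s$ choices of $\mathbf j$, so \eqref{eq:dicke} and \eqref{eq:ratio} give
\begin{align}
\E\big[(P(S)/P^*(S))^t\big]\le e^{O(sL)}.
\end{align}
By Markov's inequality, this random variable exceeds its bound by a factor $n^{2s}$ with probability at most $n^{-2s}$.
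There are at most $n^s$ sets of size $s$, and $s/t\le2s_*$.
So with probability $1-O(1/n)$,
\begin{align}
P(S)\le e^{O(s_*L)}P^*(S)\quad\text{whenever }|S|\ge s_*.
\end{align}
Starting from $V$, we apply this $O(L^2)$ times to reach a set of fewer than $s_*$ vertices, for which $P\le2^{s_*}$.
Hence $\log P(V)=O(s_*L^3)=O(m\alpha L^7)$.
\end{proof}

\section{Converse bound for efficient algorithms}

In an instance over $H$, the graph $g$ inherits every coloring of $H$.
On the other hand, $g$ is hard to learn when $H$ has no large independent set.
Running a learning algorithm on $\ket g$ therefore tells us something about $H$.

We use the following result of Feige and Kilian \cite{FK}.
For every fixed $0<\zeta<1/2$, it is NP-hard under randomized reductions to distinguish $h$-vertex graphs with chromatic number at most $h^\zeta$ from those with independence number at most $h^\zeta$.

\begin{theorem}\label{thm:hard}
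Assume $\mathsf{NP}\not\subseteq\mathsf{BQP}$, and fix $0<\epsilon<1$.
No polynomial-time algorithm with product measurements does either of the following.
\begin{enumerate}
\item For all $n$ and $d$, given a host of maximum degree at most $d$, learn its $d^\epsilon$-colorable subgraphs from $\tO(d^{2-\epsilon})$ copies.
\item For all $n$, learn the $n^\epsilon$-colorable graphs on $n$ vertices from $\tO(n^{5/4-\epsilon})$ copies.
\end{enumerate}
\end{theorem}

Without the limit on time, Theorem \ref{thm:upper} solves these tasks with $\tO(d^{1+\epsilon})$ and $\tO(n^{1+\epsilon})$ copies.

For 3-colorable graphs with a host, Theorem \ref{thm:upper} turns an efficient coloring with $\tO(d^\gamma)$ colors into an efficient learner with $\tO(d^{1+\gamma})$ copies.
The next theorem goes the other way, for the decision version of coloring.

\begin{theorem}\label{thm:three}
Fix $0\le\gamma\le1$ and $c\ge0$.
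Suppose that a polynomial-time algorithm with product measurements learns 3-colorable graphs, given a host, from $O(d^{1+\gamma}L^c)$ copies for all $n$ and $d$.
Then, among graphs with $h$ vertices and maximum degree $\Delta\ge1$, where $h$ is large, a polynomial-time quantum algorithm distinguishes those that are 3-colorable from those with
\begin{align}
\alpha\le\frac h{\Delta^\gamma\log^{c+9}h}. \label{eq:no}
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:hard} and \ref{thm:three}]
Let $H$ have $h$ vertices and maximum degree at most $\Delta$, where $1\le\Delta\le h$.
Put $m=h^3$, $n=h^4$ and $d=12\Delta L$.
Find a maximal matching of $H$.
Draw an instance over $H$ in which the edges of $\Gamma$ have probability $\Delta L/m$ between matched blocks, and $2/m$ between other adjacent blocks.

Every vertex has expected degree at most $2\Delta L$ in $\Gamma$.
By a Chernoff bound, $\Gamma$ has maximum degree at most $d$ with probability $1-o(1)$.
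The unmatched vertices of $H$ are independent.
So if $\alpha\le h/2$, the matching has at least $h/4$ edges, and $\Gamma$ has at least $nd/96$ edges with probability $1-o(1)$.

A quantum computer now gives $\Gamma$ to the learning algorithm.
It prepares copies of $\ket g$ and performs the requested measurements, with negligible error.
It stops the algorithm if the bound on time or copies is exceeded, and accepts exactly when the output is $g$.
This takes time polynomial in $h$.

If $H$ has a coloring with the promised number of colors, then so does $g$.
The test then accepts with probability at least $2/3-o(1)$.
If instead $\alpha\le h/2$ and
\begin{align}
Nm\alpha L^7=o(nd), \label{eq:reject}
\end{align}
then Lemma \ref{lem:identify} shows that it accepts with probability $o(1)$.

For Theorem \ref{thm:three}, we have $N=O(d\Delta^\gamma L^{c+1})$ and $L=\Theta(\log h)$.
Under \eqref{eq:no}, the left side of \eqref{eq:reject} is $O(nd/L)$, as required.

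For the first part of Theorem \ref{thm:hard}, take $\Delta=h$ and $\zeta=\epsilon/2$.
Since $h^\zeta\le d^\epsilon$, the test accepts graphs with chromatic number at most $h^\zeta$.
If $\alpha\le h^\zeta$, the left side of \eqref{eq:reject} is $\tO(mh^{2-\epsilon/2})$, while $nd\ge mh^2$.
The test therefore solves the Feige--Kilian problem, which puts $\mathsf{NP}$ in $\mathsf{BQP}$.

For the second part, keep $m=h^3$ and $\zeta=\epsilon/2$, but let $\Gamma$ be the whole blow-up and do not give it to the learner.
Since $h^\zeta=n^{\epsilon/8}$, graphs with chromatic number at most $h^\zeta$ are again accepted.
If $\alpha\le h^\zeta$, then \eqref{eq:ms} with the all-ones vector shows that $\Gamma$ has at least $n^2/(4\alpha)$ edges.
Since $m=n^{3/4}$, we have $Nm\alpha L^7=\tO(\alpha n^{2-\epsilon})=o(n^2/\alpha)$.
By Lemma \ref{lem:identify}, the test accepts with probability $o(1)$.
\end{proof}

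\begin{remark}
If the learner is classical and uses only Pauli measurements, the test can be simulated classically in the stabilizer formalism.
For such learners, Theorem \ref{thm:hard} holds under the assumption $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
\end{remark}

\section{Discussions}

Our results concern polynomial scaling, and the powers of $\log n$ are large.
For connected bipartite graphs of small diameter, the bound in \cite{DF} has better logarithmic factors.
Our hard instances have bounded maximum degree but need not be regular.

Three questions remain.
The condition $\chi\le n^{1/4}$ and the exponent $5/4$ in Theorem \ref{thm:hard} both come from the requirement $m\ge h^3$, and we do not know whether \eqref{eq:intro-lower} holds for all $\chi\le d<n$.
Next, Theorem \ref{thm:upper} uses an algorithm that finds independent sets, whereas Theorem \ref{thm:three} only detects them.
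Extracting an independent set from the measurements that a learner chooses would make the two problems equivalent.
Finally, our polynomial-time guarantees need noiseless copies, and a host when $d\ll n$.
Without these, Probe has a decoding problem to solve in addition to the coloring problem.

\end{document}
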